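\documentclass[letterpaper, 10 pt, conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem*{rem*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Pthr}{\Pi_{\mathrm{thr}}}
\newcommand{\Pmod}{\Pi_{\mathrm{mod}}}
\newcommand{\Pstg}{\Pi_{\mathrm{stg}}}
\newcommand{\Pmon}{\Pi_{\mathrm{mon}}}

\begin{document}
\title{Worst-Case Limits of Thermostat Policies for Refrigeration with Peak Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A charge on the largest refrigeration load makes threshold policies suboptimal and adds the running peak to the state of the optimal controller. We determine how large both effects can be in the inventory model of Konda et al., with $T$ periods, independent and possibly time-varying heat inputs, convex temperature penalties, one peak charge, and no setup cost. The best time-varying threshold policy has a worst-case cost between $T-1$ and $T$ times the optimum. The same holds for the modified threshold policies proposed for this model, although they track the peak. In contrast, the best policy whose load in each period is a nondecreasing function of the temperature alone has worst-case ratio $\Theta(\log\log T)$. The upper bound is attained by a bank of compressors with doubling capacities, each with its own time-varying threshold.
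\end{abstract}

\section{Introduction}
\label{sec:int}

A cold storage facility has some freedom in when it removes heat, and its electricity bill depends on how that freedom is used. Besides a per-unit rate, industrial tariffs often contain a \emph{peak charge}, proportional to the largest load of the billing period. Konda et al.\ \cite{konda} treat the resulting scheduling task as an inventory problem, a viewpoint developed further in \cite{chen}. Without a peak charge, a threshold policy is optimal \cite{scarf}. With one, they show that threshold policies can be suboptimal, and they describe an optimal policy that depends on both the temperature and the running peak. For a single period, this is a \emph{modified threshold policy} with two parameters.

Adding the running peak to the state is the standard way to recover a Bellman equation for such costs \cite{jones}, and it underlies the structural results for batteries in \cite{jin,yang}. These results describe the optimum, but leave open how much a simpler controller must lose. Competitive analyses of peak charges \cite{mo,bibbens} measure a different loss, that of not knowing the future. Closer to our question, Poiani et al.\ \cite{poiani} consider maximizing the best of several returns in a Markov decision process, and show that history can improve on Markov policies by a constant factor. We are not aware of a published bound of this kind for inventory control with a peak charge.

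\vspace{4pt}
\noindent\textbf{Case Study.} On data from one facility, \cite{konda} reports costs of $36.1$ and $26.7$ for static and dynamic threshold policies, against $30.7$ and $25.5$ for their modified versions. This raises two questions. Can better tuning bring any of these four designs within a fixed factor of the optimum on every instance? And how much is access to the running peak worth?
\vspace{4pt}

We answer both questions in the worst case, when there is no setup cost. Proposition~\ref{prop:thr} shows that all four designs can lose a factor arbitrarily close to $T-1$ over $T$ periods, however they are tuned. The loss does not come from a lack of memory. By Proposition~\ref{prop:upper}, a \emph{staged} threshold policy that never reads the peak is always within a factor $O(\log\log T)$ of optimal. Proposition~\ref{prop:lower} shows that this order cannot be improved by any time-varying feedback law that depends only on the temperature and is nondecreasing in it.

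The proofs borrow three ideas. The lower bound nests rent-or-buy decisions across time scales, as Meyerson does for the parking permit problem \cite{meyerson}. The upper bound uses the fact that capacity and inventory are substitutes, shown by Angelus and Porteus in a related model \cite{angelus}. Its thresholds are chosen by the region-growing argument from graph partitioning \cite{leighton,garg}.

\section{Peak Pricing Model}
\label{sec:model}

We use the model of \cite{konda} with zero setup cost. Write $z^+=\max\{z,0\}$ and $y\vee u=\max\{y,u\}$. In period $t\in\{1,\dots,T\}$ the controller selects a load $u_t\ge0$, and then a heat input $q_t\ge0$ arrives. The temperature and the running peak follow
\[
x_{t+1}=x_t-u_t+q_t,\qquad y_{t+1}=y_t\vee u_t,
\]
from a given $x_1\in\R$ and $y_1=0$. The $q_t$ are independent, with known distributions. A policy $\pi$ has cost
\begin{equation}
\label{eq:cost}
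J(\pi)=\E\sum_{t=1}^T\big(a_tu_t+h_t(x_{t+1})\big)+P\,\E[y_{T+1}].
\end{equation}
Here $a_t\ge0$, and each $h_t:\R\to\R_{\ge0}$ is convex with a minimum at $0$. We call the first term the \emph{running cost}. We take $P>0$ and rescale so that $P=1$. To keep costs finite, we assume that $\E\,h_t(x+q_s+\dots+q_t)<\infty$ for all $x$ and $s\le t$.

Let $\OPT$ be the least cost over all history-dependent policies. The \emph{worst-case ratio} of a policy class $\Pi$ is
\[
\rho_T(\Pi)=\sup\ \inf_{\pi\in\Pi}\frac{J(\pi)}{\OPT},
\]
where the supremum runs over instances with horizon $T$ and $\OPT>0$. The policy may thus be tuned to the instance.

We compare four classes. The class $\Pthr$ consists of the \emph{threshold policies} $u_t=(x_t-S_t)^+$. The class $\Pmod$ consists of the \emph{modified threshold policies} of \cite[Proposition~2]{konda},
\begin{equation}
\label{eq:mod}
u_t=\max\big\{x_t-\hat S_t,\ \min\{y_t,(x_t-S_t)^+\}\big\},
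\end{equation}
with $\hat S_t\ge S_t$. The class $\Pstg$ consists of the \emph{staged policies}
\begin{equation}
\label{eq:staged}
u_t=\sum_{k\ge0}\min\big\{C_k,\,(x_t-S_t^k)^+\big\},
\end{equation}
in which compressor $k$ has capacity $C_k$ and its own threshold. The number of compressors is not restricted. Finally, $\Pmon$ consists of the \emph{monotone thermostats} $u_t=\pi_t(x_t)$, where each $\pi_t:\R\to\R_{\ge0}$ is any nondecreasing function. Thresholds may be infinite as long as the loads are finite. Note that $\Pthr\subset\Pmod$ and $\Pstg\subset\Pmon$.

\section{Worst-Case Policy Characterizations}
\label{sec:lower}

We begin with the designs of \cite{konda}. Their weakness appears when heat of unknown magnitude should be removed evenly over the horizon.

\begin{prop}
\label{prop:thr}
In the model of Section~\ref{sec:model}, for every $T\ge2$,
\[
T-1\le\rho_T(\Pmod)\le\rho_T(\Pthr)\le T.
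\]
\end{prop}
\begin{proof}
For the last inequality, replace $y_{T+1}$ in Eq.~\eqref{eq:cost} by $\sum_tu_t$. The new problem has linear energy costs, convex penalties and no peak charge, so a threshold policy is optimal for it \cite{scarf}, \cite[Proposition~1]{konda}. Since $y_{T+1}\le\sum_tu_t\le Ty_{T+1}$, that policy has $J\le T\cdot\OPT$.

For the first inequality, fix an integer $N>T$. Set $x_1=0$, $a_t\equiv0$, $h_T(x)=(x^+)^2$, and $h_t\equiv0$ for $t<T$. Let $q_1=N^j$ with probability $N^{-j-1}$ for $j=1,\dots,N$, and $q_1=0$ otherwise. All later heat inputs are zero. Then $\E q_1=1$, and removing $q_1$ evenly over periods $2,\dots,T$ gives $\OPT\le1/(T-1)$.

Consider any policy of the form in Eq.~\eqref{eq:mod}. Its first load is deterministic. If $u_1\ge1$ then $J\ge1$, so suppose that $u_1<1$. At least $N-T$ of the intervals $(N^{j-1},N^j)$ contain no $\hat S_t$. Fix such a $j$, and suppose that $q_1=Q=N^j$.

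From period $2$ on, and for as long as $\hat S_t\ge Q$, we have $x_t-\hat S_t\le0$ and hence $u_t\le y_t=u_1\le Q/N$. If there is a first $t\ge2$ with $\hat S_t\le Q/N$, then
\[
u_t\ge x_t-\hat S_t\ge(1-T/N)Q.
\]
Otherwise $x_{T+1}\ge(1-T/N)Q\ge1$. In both cases the realized cost is at least $(1-T/N)Q$. Summing over these $j$ gives $J\ge(1-T/N)^2$. Now let $N\to\infty$.
\end{proof}

A monotone thermostat handles this instance by removing a fixed fraction of the remaining heat in each period. To defeat every monotone thermostat, we use a different effect. Heat that arrives early can be removed slowly, and so cheaply. But a thermostat that keeps working on early heat must work at least as hard on equal heat that has only just arrived. The next example makes late arrivals far more likely, and repeats the situation on many time scales.

\begin{ex}[Nested Blocks]
\label{ex:blocks}
Fix an integer $r\ge2$ and set
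\[
m=r2^r,\quad N=12^m,\quad \omega=N^{-m},\quad n_k=N^{m-k}.
\]
One initial period is followed by blocks $k=1,\dots,m$. Block $k$ consists of $r$ windows of $n_k$ periods each, labeled $r,r-1,\dots,1$ in order of time. The horizon is $T_r=1+r\sum_kn_k$.

With probability $p_i$, a \emph{shock} of size $m-k+1$ arrives as the heat input of the period just before window $i$ of block $k$. We say that this shock belongs to block $k$ and has label $i$. Shocks are independent, and there is no other heat. The probabilities are given by $p_i/(1-p_i)=\delta2^{-i}$.

A block has exactly one shock with probability $\delta(1-2^{-r})\prod_i(1-p_i)$, which is at least $\frac34\delta(1-\delta)$. By continuity, we can fix $\delta\le2/N$ so that this probability equals $1/N$. Given that a block has exactly one shock, its label is $i$ with probability $\lambda_i=2^{-i}/(1-2^{-r})$.

Set $a_t\equiv0$ and $x_1=1-m(m+1)/2$. The only penalty is $h_{T_r}(x)=(x^+)^2$. Let $\nu_k$ count the shocks of blocks $1,\dots,k$, and let $U$ be the sum of all loads. The total heat is $\sum_k\nu_k$, so
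\begin{equation}
\label{eq:final}
x_{T_r+1}=1+\sum_{k=1}^m(\nu_k-k)-U.
\end{equation}
Let $\Omega_k$ be the event that each of the first $k$ blocks has exactly one shock. Then $\Prob(\Omega_k)=N^{-k}$ and $\Prob(\Omega_m)=\omega$.
\end{ex}

\begin{prop}
\label{prop:lower}
In Example~\ref{ex:blocks}, $\OPT\le4\omega/r$, while every monotone thermostat costs at least $\omega/14$. Consequently, for every $T\ge2$,
\[
\rho_T(\Pmon)\ge\tfrac1{56}\big\lfloor\tfrac14\log_2\log_2T\big\rfloor.
\]
\end{prop}
\begin{proof}
We first bound $\OPT$, using the sum of the loads of two rules. The peak of a sum is at most the sum of the peaks.

The first rule acts in the last window of each block $k$ with $\nu_k>k$, and removes $\nu_k-k+1$ units at a constant rate. This amount is at most $2\binom{\nu_k}{k+1}$. Since $\sum_ip_i\le\delta$, we have
\[
\E\binom{\nu_k}{k+1}\le\frac{(k\delta)^{k+1}}{(k+1)!}\le e^k\Big(\frac2N\Big)^{k+1}.
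\]
The expected peak of this rule is therefore at most
\[
\sum_{k=1}^m\frac{2e^k(2/N)^{k+1}}{n_k}=\frac{4\omega}N\sum_{k=1}^m(2e)^k\le\frac{8\omega}{2^m}\le\frac\omega r.
\]

The second rule acts at most once, in the first block $k$ such that $\Omega_{k-1}$ holds and block $k$ has a shock with label $r$. It removes one unit at the constant rate $1/(rn_k)$ over that block. Since $p_r\le2\lambda_r/N$, its expected peak is
\[
\sum_{k=1}^m\Big(\frac{1-\lambda_r}N\Big)^{k-1}\frac{p_r}{rn_k}\le\frac{2\omega}r.
\]

After the first rule is applied, each $k$ with $\nu_k\ne k$ contributes at most $-1$ to Eq.~\eqref{eq:final}. Hence there is no penalty outside $\Omega_m$. On $\Omega_m$, the penalty is $1$ if no label equals $r$, and $0$ otherwise. Its expectation is $\omega(1-\lambda_r)^m\le\omega e^{-r}\le\omega/r$. Altogether, $\OPT\le4\omega/r$.

Now fix a monotone thermostat, with peak $Y=y_{T_r+1}$. Fix a block $k$ and an outcome of the earlier blocks in $\Omega_{k-1}$. In \emph{scenario} $i\in\{1,\dots,r\}$, block $k$ has a single shock, with label $i$. In scenario $0$ it has none. In scenario $i$, let $v_i$ be the largest load of block $k$, and let $U^i(t)$ be the sum of the loads of block $k$ through period $t$.

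Fix $i\ge1$. Let $\Lambda(t)$ start the block at zero. It grows by $v_0$ in each period before window $i$, and by $v_0+v_j$ in each period of a window $j\le i$. We claim that
\begin{equation}
\label{eq:couple}
U^i(t)\le\Lambda(t)+v_i.
\end{equation}
Before window $i$ this is clear, since scenarios $i$ and $0$ coincide. We continue by induction, with $t$ in a window $j\le i$. Scenario $j$ has loads at most $v_0$ before window $j$ and at most $v_j$ inside it, so $U^j(t-1)\le\Lambda(t-1)$. Scenarios $i$ and $j$ have received the same total heat. There are two cases.
\begin{itemize}
\item If $U^i(t-1)\ge U^j(t-1)$, then scenario $i$ is no warmer than scenario $j$. By monotonicity its load is at most $v_j$, which preserves Eq.~\eqref{eq:couple}.
\item Otherwise, $U^i(t)\le U^j(t-1)+v_i\le\Lambda(t)+v_i$.
\end{itemize}
This proves the claim. Since $\sum_{i\ge j}\lambda_i\le2\lambda_j$, at the last period $t$ of the block we obtain
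\begin{equation}
\label{eq:block}
\sum_{i=1}^r\lambda_iU^i(t)\le rn_kv_0+3n_k\sum_{i=1}^r\lambda_iv_i.
\end{equation}

For $0\le k<m$, let $A_k$ be the event that $\Omega_k$ holds and block $k+1$ has no shock, and let $A_m=\Omega_m$. These events are disjoint, and $\Prob(A_k)\ge N^{-k}/2$. Given either $A_k$ or $\Omega_m$, the first $k$ labels are independent with distribution $\lambda$, and they determine the loads through block $k$. Moreover, $Y\ge v_0$ on $A_{k-1}$, and $Y\ge v_i$ on $A_k$ when the $k$th label is $i$. Let $U_k$ be the sum of the loads of block $k$. Averaging Eq.~\eqref{eq:block} over the earlier labels gives
\begin{align*}
\omega\,\E[U_k\mid\Omega_m]&\le\omega n_k\big(r\,\E[Y\mid A_{k-1}]+3\,\E[Y\mid A_k]\big)\\
&\le\tfrac{2r}N\,\E[Y1_{A_{k-1}}]+6\,\E[Y1_{A_k}].
\end{align*}
The initial load is deterministic, so it is at most $\E Y$. Summing over the blocks yields
\[
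\omega\,\E[U\mid\Omega_m]\le(6+2r/N+\omega)\,\E Y\le7\,\E Y.
\]
On $\Omega_m$ the penalty is $((1-U)^+)^2\ge1-2U$. The expected penalty is thus at least $\omega-14\,\E Y$, which gives $14J\ge\omega$.

Finally, given $T$, take $r=\lfloor\frac14\log_2\log_2T\rfloor$. The bound on $\rho_T$ is trivial if $r<2$. Otherwise
\[
T_r\le N^m\le2^{4m^2}\le2^{16^r}\le T,
\]
and we extend the example to horizon $T$ by appending periods with no heat and no running cost.
\end{proof}

\begin{rem*}
Some restriction on the feedback law is needed in this example. When the heat inputs have finite support, arbitrarily small generic increases of the optimal loads give distinct temperatures to all histories of a given length. An unrestricted function of $(t,x_t)$ can then decode the history and approach $\OPT$. Monotonicity only asks that a warmer facility is never cooled less.
\end{rem*}

\section{Guarantees on Policy Designs}
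\label{sec:upper}

We now show that Example~\ref{ex:blocks} is the worst case, up to a constant factor. Write the Bellman equation as $V_{T+1}(x,y)=y$ and $V_t(x,y)=a_tx+W_t(x,y)$, where
\begin{align*}
W_t(x,y)&=\min_{u\ge0}f_t(x-u,\,y\vee u),\\
f_t(w,y)&=\E\big[h_t(w+q_t)+V_{t+1}(w+q_t,y)\big]-a_tw.
\end{align*}
Then $\OPT=V_1(x_1,0)$. The functions $V_t$ and $f_t$ are finite, since never cooling has finite cost. They are jointly convex and nondecreasing in $y$ \cite[proof of Proposition~3]{konda}. They are also $1$-Lipschitz in $y$, because the cost of any fixed load sequence is. Since $V_{t+1}(x,y)\ge y$, the minimum is attained. We let $\pi_t^*(x,y)$ be the smallest optimal load.

For $0\le\alpha\le\beta$, the saving from having already paid for a peak of $\beta$ rather than $\alpha$ is
\[
G_t(x;\alpha,\beta)=\big[V_t(x,\alpha)-\alpha\big]-\big[V_t(x,\beta)-\beta\big].
\]
It lies in $[0,\beta-\alpha]$ and is additive over adjacent intervals. Its limit $G_t(x;\alpha,\infty)$ is at most $V_t(x,0)$. We also write
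\[
\bar G_t(w;\alpha,\beta)=\E\,G_{t+1}(w+q_t;\alpha,\beta),
\]
which equals $f_t(w,\alpha)-f_t(w,\beta)+\beta-\alpha$ for finite $\beta$. A load of at least $\beta$ has the same cost from every peak in $[\alpha,\beta]$. Hence
\begin{equation}
\label{eq:flat}
\begin{gathered}
\text{if some optimal load at $(x,\alpha)$ is at least $\beta$,}\\
\text{then $V_t(x,\cdot)$ is constant on $[\alpha,\beta]$.}
\end{gathered}
\end{equation}

The next proposition collects what we need about $G_t$. Its monotonicity is the substitution property in the spirit of \cite{angelus}.

\begin{prop}
\label{prop:G}
Let $0\le\alpha\le\beta\le\infty$ and $t\le T$.
\begin{enumerate}
\item[(a)] $G_t(\cdot\,;\alpha,\beta)$ is nondecreasing and $1$-Lipschitz.
\item[(b)] If $u\ge\pi_t^*(x,\alpha)$, then $\bar G_t(x-u;\alpha,\beta)\le G_t(x;\alpha,\beta)$.
\end{enumerate}
\end{prop}
\begin{proof}
By monotone convergence, it suffices to treat finite $\beta$. We prove (a) by backward induction from $G_{T+1}=0$, omitting $t$, $\alpha$ and $\beta$ where they are clear. By the induction hypothesis, $\bar G$ is nondecreasing and $1$-Lipschitz for all $\alpha\le\beta$. Together with convexity, this shows that for $\Delta\ge0$,
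\begin{equation}
\label{eq:incr}
\begin{gathered}
f(w+\Delta,y)-f(w,y)\text{ is nondecreasing in $w$}\\
\text{and nonincreasing in $y$.}
\end{gathered}
\end{equation}

Let $x'=x+\Delta$. The inequality $G(x)\le G(x')$ reads
\[
W(x,\alpha)+W(x',\beta)\le W(x',\alpha)+W(x,\beta).
\]
Let $u'$ be optimal at $(x',\alpha)$ and $u$ optimal at $(x,\beta)$. If $u'\ge\beta$, then $G(x')=\beta-\alpha$ by \eqref{eq:flat}, and we are done. Otherwise, we bound the left side by choosing the following loads at $(x,\alpha)$ and $(x',\beta)$, respectively.
\begin{itemize}
\item If $u'\le u$, choose $u'$ and $u$, and apply \eqref{eq:incr}.
\item If $u'\ge u+\Delta$, choose $u'-\Delta$ and $u+\Delta$. These reproduce the two temperatures after cooling on the right side, and neither peak is larger.
\item If $u<u'<u+\Delta$, choose $u$ and $u'$. Bound $f(x-u,\alpha\vee u)$ by $f(x-u,\alpha\vee u')$. Then apply \eqref{eq:incr}, using $x-u\le x'-u'$ and $\alpha\vee u'\le\beta$.
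\end{itemize}

For the Lipschitz bound, observe that for any $\xi\le\xi'$,
\begin{multline}
\label{eq:two}
W(\xi',\alpha)-W(\xi,\alpha)\\
\le\min\{\xi'-\xi,\ f(\xi',\alpha)-f(\xi,\alpha)\}.
\end{multline}
Indeed, take an optimal load at $(\xi,\alpha)$. Either increase it by $\xi'-\xi$, or keep it and apply \eqref{eq:incr}.

Now let $v$ be optimal at $(x',\beta)$. If $v\ge\Delta$, the load $v-\Delta$ shows that $W(x,\beta)\le W(x',\beta)$, and \eqref{eq:two} gives $G(x')-G(x)\le\Delta$. If $v<\Delta$, put $w=x'-v$. Then
\begin{align*}
W(x',\beta)-W(x,\beta)&\ge f(w,\beta)-f(x,\beta),\\
W(x',\alpha)-W(x,\alpha)&\le v+f(w,\alpha)-f(x,\alpha),
\end{align*}
where the second line uses \eqref{eq:two} on $[x,w]$ and on $[w,x']$. Thus $G(x')-G(x)\le v+\bar G(w)-\bar G(x)\le\Delta$.

For (b), since $\bar G$ is nondecreasing, we may take $u=\pi^*(x,\alpha)$. If $u\ge\beta$, then $G(x)=\beta-\alpha$ by \eqref{eq:flat}. Otherwise, subtract $W(x,\beta)\le f(x-u,\beta)$ from $W(x,\alpha)\ge f(x-u,\alpha)$.
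\end{proof}

Let $\phi_t(x)=\pi_t^*(x,0)$ be the optimal load when no peak has been set. Choose $\sigma_t\in[-\infty,\infty]$ so that the convex function $f_t(\cdot,0)$ is nonincreasing to the left of $\sigma_t$ and nondecreasing to its right. These two objects give a range of loads within which the running cost is under control.

\begin{prop}
\label{prop:band}
The following statements hold.
\begin{enumerate}
\item[(a)] Each $\phi_t$ is nondecreasing and $1$-Lipschitz.
\item[(b)] $\pi_t^*(x,y)\le\min\{y\vee\phi_t(x),\,(x-\sigma_t)^+\}$.
\item[(c)] Any policy with $\phi_t(x_t)\le u_t\le(x_t-\sigma_t)^+$ for all $t$ has running cost at most $\OPT$.
\end{enumerate}
\end{prop}
\begin{proof}
Write $F(x,v)=f(x-v,v)$, $u=\phi(x)$ and $x'=x+\Delta$, with $\Delta\ge0$. By \eqref{eq:incr}, $F(x',v)-F(x,v)$ is nonincreasing in $v$. Every $v<u$ is strictly worse than $u$ at $x$, and hence also at $x'$. So $\phi(x')\ge u$.

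By \eqref{eq:incr} and convexity, $f(w,y+\Delta)-f(w,y)$ is nonincreasing in $w$ and nondecreasing in $y$. Therefore $F(x',v+\Delta)-F(x,v)$ is nondecreasing in $v$. For $v\ge u$ this gives $F(x',v+\Delta)\ge F(x',u+\Delta)$. So $\phi(x')\le u+\Delta$, which proves (a).

For (b), consider the objective $v\mapsto f(x-v,y\vee v)$. For $v\ge y\vee\phi(x)$ it equals $F(x,v)$, which is nondecreasing there by convexity. It is also nondecreasing for $v\ge(x-\sigma)^+$. Indeed, by \eqref{eq:incr}, $f(\cdot,z)$ is nonincreasing to the left of $\sigma$ for every $z\ge0$.

For (c), any load $u$ in the stated range satisfies
\[
f(x-u,0)\le f(x-\phi(x),0)\le W(x,0).
\]
Conditionally on the past, this says that
\[
a_tu_t+\E\big[h_t(x_{t+1})+V_{t+1}(x_{t+1},0)\big]\le V_t(x_t,0).
\]
Summing expectations over $t$ proves the claim.
\end{proof}

It remains to choose a monotone thermostat in this range whose expected peak is small. We will make a compressor available when its capacity would save a large enough fraction of its price. The work lies in choosing these fractions.

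\begin{prop}
\label{prop:upper}
Every instance of the model of Section~\ref{sec:model} with $\OPT>0$ has a staged policy $\pi$ such that
\[
J(\pi)\le\big(32\lceil\log_2\log_2(8T)\rceil+35\big)\,\OPT.
\]
Its capacities are $C_0=2\,\OPT$ and $C_k=2^k\,\OPT$ for $k\ge1$. Together with Proposition~\ref{prop:lower}, this shows that $\rho_T(\Pstg)$ and $\rho_T(\Pmon)$ are both $\Theta(\log\log T)$.
\end{prop}
\begin{proof}
Set $L=\lceil\log_2(8T)\rceil$ and $R=\lceil\log_2L\rceil$, so that $R=\lceil\log_2\log_2(8T)\rceil$. Set $\eta=1/(2R)$ and $c_k=2^k\,\OPT$ for all integers $k$. For $k\ge1$, define
\[
d_t^k(x)=G_t(x;c_{k-1},c_k)/c_{k-1}\in[0,1].
\]
These functions are continuous and nondecreasing, and
\begin{equation}
\label{eq:tail}
\sum_{k>j}c_{k-1}d_t^k(x)=G_t(x;c_j,\infty)<\infty\qquad(j\ge0).
\end{equation}
Steps 1 to 3 hold for any numbers $\epsilon_k\in[\frac12,1-\eta]$, $k\ge1$. We choose these numbers in Step 4.

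\emph{Step 1: The policy.} For $z\in\{0,1,\dots,\infty\}$, let $\kappa_t^z(x)$ be the largest $k$ with $1\le k\le z$ and $d_t^k(x)\ge\epsilon_k$, or $0$ if there is none. It is finite by Eq.~\eqref{eq:tail}, and nondecreasing in $x$ and $z$. Define
\begin{align*}
\hat\pi_t^z(x)&=\min\{2c_{\kappa_t^z(x)},\,(x-\sigma_t)^+\},\\
\pi_t^z(x)&=\inf_{\xi\le x}\{\hat\pi_t^z(\xi)+x-\xi\}.
\end{align*}
Then $0\le\pi_t^z\le\hat\pi_t^z$, the load $\pi_t^z(x)$ is nondecreasing in $z$, and $x-\pi_t^z(x)$ is nondecreasing in $x$.

Our policy is $\pi^\infty$. With $\theta_t^k=\inf\{x:\kappa_t^\infty(x)>k\}$, it equals
\[
\pi_t^\infty(x)=\min\Big\{(x-\sigma_t)^+,\ \min_{k\ge0}\big[2c_k+(x-\theta_t^k)^+\big]\Big\}.
\]
On a bounded interval, only finitely many terms matter. The function is thus continuous and piecewise linear, with slope one except for plateaus at heights in $\{0,2c_0,2c_1,\dots\}$. Slicing its graph at these heights gives Eq.~\eqref{eq:staged} with the stated capacities.

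Call $z$ \emph{sufficient} at $(t,x)$ if $z=\infty$ or $d_t^{z+1}(x)<1$. Suppose that this holds, and let $\xi\le x$ and $\kappa=\kappa_t^z(\xi)$. Then $d_t^{\kappa+1}(\xi)<1$, by sufficiency if $\kappa=z$ and by maximality of $\kappa$ otherwise. So $\phi_t(\xi)<2c_\kappa$ by \eqref{eq:flat}. Proposition~\ref{prop:band}(b) now gives
\begin{equation}
\label{eq:enough}
\hat\pi_t^z(\xi)\ge\pi_t^*(\xi,\alpha)\quad\text{for all }\alpha\in[0,c_\kappa].
\end{equation}
Taking $\alpha=0$ and using that $\phi_t$ is $1$-Lipschitz, we obtain
\begin{equation}
\label{eq:abovephi}
\pi_t^z(x)\ge\phi_t(x)\quad\text{if $z$ is sufficient at $(t,x)$.}
\end{equation}
By Proposition~\ref{prop:band}(c), the running cost of $\pi^\infty$ is at most $\OPT$.

\emph{Step 2: A comparison system.} We introduce a second system, driven by the same heat inputs. It must unlock a stage before using it, and unlocking requires a margin $\eta$. Set $X_1=x_1$, $Z_0=0$, and
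\begin{align*}
Z_t&=\max\big(\{Z_{t-1}\}\cup\{k\ge1:d_t^k(X_t)\ge\epsilon_k+\eta\}\big),\\
X_{t+1}&=X_t-\pi_t^{Z_t}(X_t)+q_t.
\end{align*}
Since $\epsilon_k+\eta\le1$, the value $Z_t$ is sufficient at $(t,X_t)$. Let $x_t$ be the temperature under $\pi^\infty$. The monotonicity properties in Step~1 give $x_t\le X_t$ by induction. We claim that
\begin{equation}
\label{eq:unlock}
\sum_{k\ge1}c_k\,\Prob(Z_T\ge k)\le8R\cdot\OPT.
\end{equation}

For finite $z$, consider the potential
\[
\Phi_t^z(x)=\sum_{k=1}^zc_{k-1}\min\{d_t^k(x),\epsilon_k\}+\sum_{k>z}c_{k-1}d_t^k(x).
\]
Let $z$ be sufficient at $(t,x)$. Take $\xi\le x$, and put $\kappa=\kappa_t^z(\xi)$ and $w=\xi-\hat\pi_t^z(\xi)$. We compare $\E\,\Phi_{t+1}^z(w+q_t)$ with $\Phi_t^z(\xi)$ in two parts.

Each term with $k\le\kappa$ does not increase in expectation. This follows from Eq.~\eqref{eq:enough} with $\alpha=c_{k-1}$, Proposition~\ref{prop:G}(b) and Jensen's inequality. The terms with $k>\kappa$ are not truncated at $(t,\xi)$, so they sum to $G_t(\xi;c_\kappa,\infty)$. Their expected sum in the next period is at most $\bar G_t(w;c_\kappa,\infty)$. This is no larger, by Eq.~\eqref{eq:enough} with $\alpha=c_\kappa$ and Proposition~\ref{prop:G}(b). Therefore
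\[
\E\,\Phi_{t+1}^z(w+q_t)\le\Phi_t^z(\xi)\le\Phi_t^z(x).
\]
The supremum of $w$ over $\xi\le x$ is $x-\pi_t^z(x)$. All terms of $\Phi_{t+1}^z$ are nonnegative, continuous and nondecreasing, so monotone convergence extends the outer inequality to this supremum.

When $Z_t>Z_{t-1}$, truncating the term $k=Z_t$ lowers the potential by at least $\eta c_{Z_t}/2$. It follows that
\[
\E\,\Phi_{t+1}^{Z_t}(X_{t+1})\le\E\,\Phi_t^{Z_{t-1}}(X_t)-\tfrac\eta2\,\E\big[c_{Z_t}1_{\{Z_t>Z_{t-1}\}}\big].
\]
Sum over $t$ and use $\Phi_1^0(x_1)\le\OPT$ to get
\[
\E\big[c_{Z_T}1_{\{Z_T\ge1\}}\big]\le4R\cdot\OPT.
\]
Since $\sum_{k=1}^zc_k\le2c_z$, this proves Eq.~\eqref{eq:unlock}.

\emph{Step 3: A logarithmic bound.} For $k\ge1$, define $(X^k,Z^k)$ in the same way as $(X,Z)$, except that only stages below $k$ may be unlocked. Let
\[
M_k=\max_{t\le T}d_t^k(X_t^k).
\]
The distribution of $M_k$ depends only on $\epsilon_1,\dots,\epsilon_{k-1}$. We claim that
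\begin{equation}
\label{eq:log}
\sum_{k\ge1}c_k\,\Prob(M_k\ge\tfrac12)\le8L\cdot\OPT.
\end{equation}

Fix $k$. Let $\tau$ be the first $t\le T$ with $d_t^k(X_t^k)\ge\frac12$, or $T+1$ if there is none. For $t<\tau$, the value $Z_t^k$ is sufficient at $(t,X_t^k)$. This follows from the unlocking rule if $Z_t^k<k-1$, and from the definition of $\tau$ if $Z_t^k=k-1$. By Eq.~\eqref{eq:abovephi}, the load $u_t$ of this system is then at least $\phi_t(X_t^k)$.

Put $\alpha=c_{k-L}\le c_k/(8T)$ and $\xi_t=X_t^k-(t-1)\alpha$. The shifted temperature $\xi_t$ evolves under the loads $u_t+\alpha$. For $t<\tau$, Proposition~\ref{prop:band}(a) and (b) give
\[
u_t+\alpha\ge\phi_t(\xi_t)+\alpha\ge\pi_t^*(\xi_t,\alpha).
\]
By Proposition~\ref{prop:G}(b), the process $G_t(\xi_t;\alpha,c_k)$ stopped at $\tau$ is a nonnegative supermartingale. If $\tau\le T$, Proposition~\ref{prop:G}(a) gives
\[
G_\tau(\xi_\tau;\alpha,c_k)\ge c_{k-1}d_\tau^k(X_\tau^k)-T\alpha\ge c_k/8.
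\]
Hence $c_k\Prob(M_k\ge\frac12)\le8\,G_1(x_1;c_{k-L},c_k)$. Each interval $[c_{j-1},c_j]$ lies in at most $L$ of the intervals $[c_{k-L},c_k]$, and $G_1(x_1;0,\infty)\le\OPT$. Summing over $k$ proves Eq.~\eqref{eq:log}.

\emph{Step 4: Choosing the fractions.} We choose $\epsilon_1,\epsilon_2,\dots$ in order. Given $\epsilon_1,\dots,\epsilon_{k-1}$, let $\mu_i=\Prob(M_k\ge\frac12+i\eta)$. If $\mu_i\le2\mu_{i+1}$ for some $i\in\{0,\dots,R-2\}$, set $\epsilon_k=\frac12+i\eta$. Otherwise $\mu_{R-1}\le2^{1-R}\mu_0\le2\mu_0/L$, and we set $\epsilon_k=1-\eta$. In both cases,
\begin{multline}
\label{eq:grow}
\Prob(\epsilon_k\le M_k<\epsilon_k+\eta)\\
\le\Prob(M_k\ge\epsilon_k+\eta)+\tfrac2L\,\Prob(M_k\ge\tfrac12).
\end{multline}

Let $B_k$ be the event that $d_t^k(X_t)\ge\epsilon_k$ for some $t\le T$. On $\{Z_T<k\}$, the paths $X$ and $X^k$ coincide and $M_k<\epsilon_k+\eta$. Therefore
\begin{gather*}
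\{M_k\ge\epsilon_k+\eta\}\subset\{Z_T\ge k\},\\
B_k\subset\{Z_T\ge k\}\cup\{\epsilon_k\le M_k<\epsilon_k+\eta\}.
\end{gather*}
With Eq.~\eqref{eq:grow}, these inclusions give
\[
\Prob(B_k)\le2\,\Prob(Z_T\ge k)+\tfrac2L\,\Prob(M_k\ge\tfrac12).
\]
Since $x_t\le X_t$, the equality $\kappa_t^\infty(x_t)=k\ge1$ implies $B_k$. By Eqs.~\eqref{eq:unlock} and \eqref{eq:log}, the expected peak of $\pi^\infty$ is at most
\[
2c_0+2\sum_{k\ge1}c_k\,\Prob(B_k)\le(32R+34)\,\OPT.
\]
Adding the running cost from Step~1 completes the proof.
\end{proof}

The same tools locate the defect of the modified threshold policy. It lies in the term $x_t-\hat S_t$ of Eq.~\eqref{eq:mod}, which raises the peak one for one with the temperature. Replacing this line by a curve removes the dependence on the horizon.

\begin{prop}
\label{prop:two}
In the model of Section~\ref{sec:model}, the policy
\begin{equation}
\label{eq:curved}
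u_t=\max\big\{\phi_t(x_t),\ \min\{y_t,(x_t-\sigma_t)^+\}\big\}
\end{equation}
costs at most $2\,\OPT$.
\end{prop}
\begin{proof}
By Proposition~\ref{prop:band}(b) and (c), its running cost is at most $\OPT$. Moreover, $y_{t+1}=y_t\vee\phi_t(x_t)$ and
\[
u_t=\min\{y_{t+1},(x_t-\sigma_t)^+\}\ge\pi_t^*(x_t,y_{t+1}).
\]
By \eqref{eq:flat}, $G_t(x_t;y_t,y_{t+1})=y_{t+1}-y_t$. Proposition~\ref{prop:G}(b) with $\alpha=y_{t+1}$ then shows that $y_t+G_t(x_t;y_t,\infty)$ is a supermartingale. Thus $\E[y_{T+1}]\le G_1(x_1;0,\infty)\le\OPT$.
\end{proof}

Table~\ref{table:main} summarizes the bounds.

\begin{table}[ht]
\centering
\caption{Worst-Case Ratios with No Setup Cost}
\label{table:main}
\begin{tabular}{|l|c|c|}
\hline
Policy class & Reads the peak & Ratio\\
\hline\hline
Threshold & no & in $[T-1,\,T]$\\
Modified threshold & yes & in $[T-1,\,T]$\\
Staged & no & $\Theta(\log\log T)$\\
Monotone thermostat & no & $\Theta(\log\log T)$\\
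Policy of Eq.~\eqref{eq:curved} & yes & at most $2$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conc}

With one peak charge and no setup cost, the shape of the response to temperature matters far more in the worst case than knowledge of the running peak. No tuning of threshold or modified threshold policies gives a guarantee below $T-1$. Staged thresholds achieve $O(\log\log T)$ without any memory, and no monotone thermostat improves on that order.

These are worst-case statements. The hard instances are strongly nonstationary, and we have not optimized the constants in the doubly logarithmic bounds. The policies of Section~\ref{sec:upper} are built from the exact value functions, so they simplify the controller but not its offline design. We leave open the corresponding ratios for identically distributed heat inputs, for positive setup costs, and for tariffs with several peak charges.

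\end{document}
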